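# Dimension-Free Last-Iterate Rates for Convex Bandits and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret bound allows a bandit algorithm to play a very bad action at a very late time. A *uniform last-iterate* guarantee forbids this: with probability $1-\delta$, it bounds the error of every round. We determine how the best such guarantee depends on time, dimension and confidence for Lipschitz convex losses with noisy one-point feedback. After a burn-in polynomial in the dimension $d$ and in $\log(1/\delta)$, the optimal error at time $t$ is
$$\left(\frac{\sqrt{\min\{d,\log t\}}\;\log(1/\delta)}{t\log t}\right)^{1/3}$$
up to powers of $\log\log t$, whenever $d\ge4$ and $e^{-\mathrm{poly}(d)}\le\delta\le 1/(4d)$. The error is therefore at most a universal constant times $(\log(t/\delta)/t)^{1/3}$, although regret must grow polynomially with $d$. In fixed dimension it decays strictly faster than $t^{-1/3}$. The analysis shows that the dominant cost is the distance traveled through untested territory.

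## 1 Introduction

In a stochastic convex bandit, a learner plays a point $x_t$ at step $t$ and observes
$$Y_t=f(x_t)+\xi_t,$$
where $f$ is an unknown convex function on a subset of $\mathbb R^d$ and $\xi_t$ is noise. Performance is usually measured by the regret $\sum_t(f(x_t)-f_*)$, whose optimal per-round order is $\mathrm{poly}(d)/\sqrt t$ up to logarithms (Agarwal et al., 2013).

When each round is a patient or a production batch, a small sum is not enough. Liu et al. (2024) therefore asked for a decreasing sequence $\rho_t$ such that, for every $f$,
$$\mathbb P\big(f(x_t)-f_*\le\rho_t\ \text{ for all } t\big)\ge1-\delta. \tag{1}$$
They showed that $\rho_t$ can decay at the regret rate $t^{-1/2}$, up to logarithms, in finite and linear bandits. Their methods do not cover convex losses. There, the standard route is a last-iterate method driven by one-point gradient estimates, which inherits the $\sqrt d\,t^{-1/4}$ rate of those estimates (Flaxman et al., 2005).

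We find the optimal $\rho_t$ jointly in $t$, $d$ and $\delta$. Two observations drive the answer:

1. **Only distance is expensive.** A steep wall may lie just beyond any tested point. Under tolerance $h$, the learner can advance about $h$ per $h^{-2}$ observations, so a unit of distance costs $h^{-3}$ rounds in any dimension. Learning which way to go does depend on $d$, but it can be done locally at lower-order cost.
2. **The learner can work ahead of its deadline.** At time $T$ it can already resolve differences much smaller than its tolerance. It can therefore spread one journey over the whole interval $[T,T^{1.001}]$.

Algorithm 1 outlines the resulting method.

> **Algorithm 1: Pursuit in long epochs**
>
> 1. Spend $T_0$ rounds finding a near-optimal point $a$ with a standard method.
> 2. For each epoch $(T_k,T_{k+1}]$, where $T_{k+1}=\lceil T_k^{1.001}\rceil$:
>    - If $d$ is small compared with $\log T_k$, improve $a$ by walking toward the successive proposals of a cutting-plane method.
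>    - Otherwise, improve $a$ by proximal point steps. Predict each step from the previous one, and use the same walk to correct the prediction.
>    - Play the improved point until the epoch ends.

### Contributions

**Upper bound.** We give an algorithm whose error after a polynomial burn-in has **no polynomial dependence on the dimension**. In fixed dimension, its rate is $(t\log t)^{-1/3}$ up to a factor $\sqrt{\log\log t}$.

**Lower bound.** We show that the dependence on time, dimension and confidence is optimal up to powers of $\log\log t$, including the change of regime near $d=\log t$.

**Technique.** We convert the proposals of a base algorithm, which may be very poor points, into plays that are all near-optimal. The leading cost is proportional to the path length of the proposals.

### 1.1 Notation

$B(x,R)$ is a closed Euclidean ball, and $K=B(0,1)\subset\mathbb R^d$ with $d\ge2$ is the action set. The function $f:K\to\mathbb R$ is convex and 1-Lipschitz, with minimum $f_*$. The noise satisfies $\mathbb E[e^{s\xi_t}\mid\text{past},x_t]\le e^{s^2/2}$ for all $s$. A non-increasing sequence satisfying (1) for every $f$ is an *envelope* of the algorithm. The letters $c,C$ and the notation $O(\cdot)$ involve only universal constants.

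## 2 Main Result

Our upper bound is Theorem 1. The appendices contain every proof.

**Theorem 1.** *For every $d\ge2$ and $\delta\le1/4$, there is an algorithm such that for every $f$, with probability at least $1-\delta$, simultaneously for all $t>(d\log(1/\delta))^C$,*
$$f(x_t)-f_*\le C\left(\frac{\sqrt{\min\{d\log\log t,\ \log t\}}\;\log\big(d\log (t)/\delta\big)}{t\log t}\right)^{1/3}.$$

Since $d\le t$, the right side is at most $C(\log(t/\delta)/t)^{1/3}$, which does not involve $d$. Some polynomial burn-in is unavoidable for such a bound, because even a final recommendation has worst-case error $\Omega(\min\{1,d/\sqrt t\})$ (Shamir, 2013).

### 2.1 Optimality of the rate

Think of $\sum_t\rho_t^3$ as the distance an algorithm is allowed to travel. The next result says that every window $(T,T^8]$ needs a minimum allowance.

**Theorem 2.** *Let $d\ge4$, $\delta\le1/16$, and let the noise be standard Gaussian. Let $\rho_t$ be an envelope of any algorithm. Suppose that $T\ge\max\{C,\log(1/\delta)\}$ is an integer and $\max\{1,\sum_{t\le T}\rho_t^3\}\le W\le T^{1/10}$. Then*
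$$\sum_{T<t\le T^8}\rho_t^3\ \ge\ c\log(1/\delta)\,\max\big\{W^{-2/(d-3)},\ \sqrt{m_*}\big\},$$
*where*
$$m_*=\left\lfloor\min\left\{\frac{d}{16\log(300dW)},\ \frac{\log T}{\log\log T}\right\}\right\rfloor.$$

To compare the two theorems, define
$$\rho_t^\star=\left(\frac{\sqrt{\min\{d,\log t\}}\,\log(1/\delta)}{t\log t}\right)^{1/3}.$$

**Corollary 3.** *Let $d\ge4$ and $\delta\le1/(4d)$.*

*(a) Some algorithm has an envelope that is at most $C\rho_t^\star\sqrt{\log\log t}$ for all $t>(d\log(1/\delta))^C$.*

*(b) For each $A\ge1$ there is $C_A$ such that the following holds. Let $T\ge d^{C_A}$ be an integer, let $b=(d\log\log T)^A$, and suppose $\log(1/\delta)\le b$. Then no envelope satisfies $\rho_t\le\rho_t^\star/(\log\log t)^{C_A}$ for all $b\le t\le T^8$.*

Part (b) allows any polynomial burn-in. For fixed $d$ and $\delta$, letting $T\to\infty$ shows that it allows any finite burn-in.

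### 2.2 Paying only for distance

Within an epoch we use an accuracy $\epsilon$, a confidence parameter $n\ge1$, and deterministic non-increasing tolerances $h_t$. Write
$$q=\epsilon^{-1/300},\qquad H=d\log(1/\epsilon),\qquad \Lambda=\sqrt{d\log H}.$$
For a sufficiently large universal $C_0$, we assume
$$q\ge C_0(d^{40}+n),\qquad \epsilon\le h_t\le\sqrt\epsilon,\qquad h_{t+s}\ge h_t/2\ \text{ for } s\le\epsilon^{-3}/q. \tag{A}$$

The basic subroutine starts from a good point and competes with every point of a prescribed ball.

**Proposition 4.** *Assume (A). Let $F:K\to\mathbb R$ be convex, 1-Lipschitz and observed with noise as above. Suppose we are given $a\in K$ with $F(a)\le\min_KF+\epsilon$, a center $z_1\in K$, and a radius $R\in[1/q,1]$. There is a procedure that, with probability at least $1-CH^2e^{-n}$:*

*(a) plays only points with $F(x_t)\le\min_KF+13h_t$;*

*(b) returns $\hat x\in K$ with $F(\hat x)\le\min_{K\cap B(z_1,R)}F+\epsilon q^{-9}$;*

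*(c) satisfies $\sum_t h_t^3\le Cn(\|a-z_1\|+\Lambda R)$, where the sum runs over all but at most $\epsilon^{-3}/q^2$ of its rounds.*

In (c), the dimension multiplies the radius of the ball but not the distance to it. So the dimension is harmless when we can predict where to go next. Proximal point iterates are predictable in this sense, which gives the second term of the minimum below.

**Proposition 5.** *Assume (A), and suppose we are given $a\in K$ with $f(a)\le f_*+\epsilon$. There is a procedure that, with probability at least $1-CH^{19}e^{-n}$, plays only points with $f(x_t)\le f_*+28h_t$ and returns an $(\epsilon/q)$-optimal point. On the same event,*
$$\sum_th_t^3\le Cn\min\{\Lambda,\sqrt{\log q}\},$$
*where the sum runs over all but at most $\epsilon^{-3}/q$ of its rounds.*

## 3 Discussion

Each factor in the rate has a simple reading. An epoch requires a journey of length about $\sqrt{\min\{d,\log t\}}$. Each unit of length uses about $\log(1/\delta)$ of the allowance $\sum_t\rho_t^3$. The epoch contains on the order of $\log t$ doublings of time, over which this allowance is spread.

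The factor $W^{-2/(d-3)}$ in Theorem 2 accounts for exploration done in advance. On an almost constant function, a learner can slowly map the domain before it knows where it will need to go. Our algorithm does not do this, which is one source of the remaining $\log\log t$ gap.

## 4 Related Work

The closest work is Liu et al. (2024), who introduced guarantee (1) and attained it for finite bandits, linear bandits and tabular reinforcement learning. Theorem 2 shows that their $t^{-1/2}$ benchmark is unattainable for convex losses.

For convex bandit regret, see Agarwal et al. (2013), Fokkema et al. (2024) and Lattimore (2024). Rajaraman and Han (2026) show that its dimension dependence is worse than that of linear bandits. Ye (2026) proves high-probability last-iterate bounds with the stronger two-point feedback. Fiegel et al. (2025) and Maiti et al. (2026) study last iterates in bilinear games with bandit feedback.

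With gradient feedback, the outputs of a base algorithm can be converted into iterates with a last-iterate guarantee (Cutkosky, 2019; Defazio et al., 2023). Our pursuit is a conversion of this kind. As in Cutkosky's, the played point moves toward the current proposal.

Several other ingredients come from earlier work:

- Gaussian-weighted barycenters with short paths are due to Bubeck et al. (2020).
- Separation through randomized finite differences follows Lee et al. (2018).
- Our rounding adapts the determinant-doubling argument of Awerbuch and Kleinberg (2008).
- Steps limited by a Lipschitz bound are standard in safe optimization (Usmanova et al., 2024), and path lengths of gradient curves are studied by Gupta et al. (2021).
- The cubic cost of avoiding an overshoot appears in one-dimensional bandits with monotone actions (Chen, 2021; Jia et al., 2021). Our lower bound combines it with sequentially hidden directions, in the style of Nemirovski (1994).

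## A Limitations

Our results concern the number of observations. We do not analyze running time, and the exponent in the burn-in is very large, so the method is not practical. We treat only the Euclidean ball. The lower bound requires $d\ge4$. The bounds differ by powers of $\log\log t$, and for constant $\delta$ there is a further gap of at most $(\log d)^{1/3}$.

## B Two Geometric Tools

Assumption (A) is in force in Appendices B–D.

### B.1 Cutting planes with a short path

We use two published facts.

- Under a log-concave probability density, every halfspace containing the barycenter has mass at least $1/e$ (Lovász and Vempala, 2007).
- A Gaussian with covariance $\sigma^2I$, conditioned on a convex body, has variance at most $\sigma^2$ in every direction (Brascamp and Lieb, 1976).

**Lemma 6.** *Given $z_1$ and $R\in[1/q,1]$, there is a rule that proposes $O(H^2)$ points $z_1,z_2,\dots$ and receives an arbitrary linear functional $g_i$ after each, with two properties:*

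1. *$\sum_i\|z_{i+1}-z_i\|\le C\Lambda R$.*
2. *No ball $U$ of radius $\epsilon^2$ centered in $B(z_1,2R)$ satisfies $g_i(u-z_i)<0$ for all $i$ and all $u\in U$.*

*Proof.* Let $\mathcal C$ be the set of centers of balls of radius $\epsilon^2$ that satisfy all inequalities received so far. It is convex and only shrinks. A ball is *cleared* once it is disjoint from $\mathcal C$. Proposing $z$ clears $B(z,\epsilon^2)$.

Suppose we can clear balls of radius $s'\le s$. To clear $B(z,s)$, put $N=\lfloor6d\log(2s/s')\rfloor+1$. Give $S=B(z,2s)$ the weight $\exp(-N\|u-z\|^2/(24s^2))$, and repeat the following $N$ times:

1. Let $\bar z$ be the weighted barycenter of $S$, and clear $B(\bar z,s')$.
2. By separation, choose a unit vector $v$ with $\langle v,w-\bar z\rangle\le-s'$ for all $w\in\mathcal C$.
3. Replace $S$ by $S\cap\{u:\langle v,u-\bar z\rangle\le0\}$.

Each repetition retains between $1/e$ and $1-1/e$ of the weight, so the final fraction is below $e^{-N/3}$. If some $w\in\mathcal C\cap B(z,s)$ survived, $S$ would still contain $B(w,s')$. That ball carries a fraction at least $e^{-N/6}(s'/(2s))^d>e^{-N/3}$, a contradiction.

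The first barycenter is $z$. By the variance bound and Cauchy–Schwarz, each repetition moves the barycenter by at most $s\sqrt{12e/N}$. Its total movement is thus at most $6s\sqrt N$.

Apply this construction with $(s,s')=(2R,2R/H^3)$, and clear each inner ball using $(s,s')=(2R/H^3,\epsilon^2)$. The outer level has $O(d\log H)=O(H)$ repetitions, and each inner level has $O(H)$. The outer barycenters move by $O(\Lambda R)$ in total. Each of the $O(H^2)$ proposals lies within $4R/H^3$ of its outer barycenter, which adds only $O(R)$. ∎

### B.2 Subgradients from approximate values

**Lemma 7.** *Let $|\cdot|$ be an inner-product norm, and let $0<\mu\sqrt d\le\alpha\le1$. Let $\phi$ be convex on a convex set containing the ball $\{u:|u-y|\le\mu\sqrt d\}$, and 1-Lipschitz on that ball. Suppose values of $\phi$ in the ball are available with error at most $\alpha\mu/(2\sqrt d)$. Then $O(d^2q/\alpha^2)$ values yield a linear functional $g$ such that, with probability at least $1-2de^{-q/2}$, we have $|g|\le2$ and*
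$$g(u-y)\le\phi(u)-\phi(y)+\alpha(1+|u-y|)\quad\text{for all }u\text{ in the domain}. \tag{2}$$

*Proof.* Use orthonormal coordinates for $|\cdot|$. Let $Z$ be uniform on $[-1,1]^d$, and put $\bar g=\mathbb E\nabla\phi(y+\mu Z)$. The subgradient inequality at $y+\mu Z$, followed by Jensen's inequality, gives
$$\phi(u)\ge\phi(y)+\bar g(u-y)-\mu\sqrt d.$$
Coordinate $i$ of $\bar g$ is the expectation of the difference quotient obtained by setting $Z_i=\pm1$. This quotient lies in $[-1,1]$, and evaluation errors change it by at most $\alpha/(2\sqrt d)$.

Average $\lceil4dq/\alpha^2\rceil$ independent copies. By Hoeffding's inequality, the sampling error is at most $\alpha/(2\sqrt d)$ except with probability $2e^{-q/2}$. A union bound over coordinates gives $|g-\bar g|\le\alpha$, and the claims follow. ∎

## C Proof of Proposition 4

For the analysis, normalize $\min_KF=0$. Set
$$r=q^{-6},\qquad\lambda=q^{-10},\qquad\alpha=q^{-28},\qquad\mu=q^{-63},\qquad\nu=q^{-92}.$$
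Note that $h_t\le q^{-150}$.

A *coarse estimate* of $F(u)$ averages $\lceil q/\epsilon^2\rceil$ observations, and a *fine estimate* averages $\lceil q/(\nu\epsilon)^2\rceil$. Their errors are at most $\epsilon$ and $\nu\epsilon$ respectively, except with probability $2e^{-q/2}$ each. We assume that all estimates are this accurate and that every use of Lemma 7 succeeds. Section C.5 bounds the probability that this fails.

### C.1 Probing a level set

Let $\ell$ be a coarse estimate of $F(a)$ plus $3\epsilon$. Then
$$F(a)+2\epsilon\le\ell\le5\epsilon.$$
The level set $L=\{u\in K:F(u)\le\ell\}$ contains the ball $B_0=B((1-\epsilon)a,\epsilon)$.

A *probe* of $v\in K$ starts from a point $u$ with $F(u)\le\ell+\epsilon$. It moves along $[u,v]$ in steps of length $\epsilon$, the last possibly shorter, and takes a coarse estimate at each point.

- If an estimate exceeds $\ell+2\epsilon$, it stops and answers "out". By convexity, $F(v)>\ell$.
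- Otherwise it takes a fine estimate at $v$. It answers "in" if this is at most $\ell$, and "out" if not.

Every point played by a probe has $F\le\ell+4\epsilon\le9\epsilon$.

Let $K'\subseteq K$ be a known closed convex set, and let $o$ be an interior point of $L\cap K'$ with $F(o)\le\ell-\epsilon$. The gauge
$$\gamma(u)=\inf\{s>0:o+(u-o)/s\in L\cap K'\}$$
is convex. For $u\in K'$ and $0\le s<1$, convexity of $F$ along the ray from $o$ gives
$$F(u)\le\ell+s\epsilon\ \Rightarrow\ \gamma(u)\le1+s,\qquad F(u)\ge\ell-s\epsilon\ \Rightarrow\ \gamma(u)\ge1-s. \tag{3}$$
Declare points outside $K'$ "out" without playing. Then "in" implies $\gamma\le1+\nu$, and "out" implies $\gamma\ge1-\nu$.

Suppose we know $\gamma(u)\in[s_-,s_+]$. Bisect this interval, probing the points $o+(u-o)/s$. After $O(\log q)$ probes, we know $\gamma(u)$ within $2\nu s_+$.

### C.2 Rounding the level set

**Lemma 8.** *Using at most $q^2$ probes of length at most $r$, one can find $o\in B(a,r)$ and an inner-product norm $|\cdot|$ such that $F(o)\le\ell-\epsilon$ and*
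$$\{u:|u-o|\le1\}\subseteq L\subseteq\{u:|u-o|\le q^7\}.$$

*Proof.* Maintain points $v_1,\dots,v_d$ in $L_r=L\cap B(a,r)$. Initially take $v_i=(1-\epsilon)a+\epsilon e_i$, where the $e_i$ are orthonormal and $a=-\|a\|e_1$. The vectors $v_i-a$ then have absolute determinant at least $\epsilon^d$.

Define a center, coordinates $\zeta$ and a norm by
$$o=a+\frac1{2d}\sum_i(v_i-a),\qquad u=o+\frac1{2d}\sum_i\zeta_i(v_i-a),\qquad|u-o|=\|\zeta\|_2.$$
Then $F(o)\le(F(a)+\ell)/2\le\ell-\epsilon$. The unit ball around $o$ lies in the simplex with vertices $a,v_1,\dots,v_d$. Hence the gauge $\gamma_r$ of $L_r$ is 1-Lipschitz for $|\cdot|$.

Each of the $2d$ faces of the box $\|\zeta\|_\infty\le10d$ has diameter at most $20d^{3/2}$. On each face, minimize $\gamma_r$ within $1/4$ using $O(d^3)$ projected subgradient steps. Obtain the subgradients from Lemma 7, with $1/(200d^{3/2})$ in place of $\alpha$. The error term in (2) is then below $1/8$. Section C.1, with $s_+=11d^{3/2}$ and probes starting at $a$, supplies sufficiently accurate values. Finally, estimate $\gamma_r$ within $1/4$ at each of the $2d$ resulting points.

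Suppose some estimate is at most $7/4$, on a face $|\zeta_i|=10d$. The midpoint of that point and $o$ lies in $L_r$. Replacing $v_i$ by this midpoint multiplies the absolute determinant by at least $(5d-1)/(2d)\ge2$. Make this replacement and repeat. The absolute determinant never exceeds 1, so there are $O(H)$ replacements and $O(d^{10}q\log^2q)\le q^2$ probes.

When all estimates exceed $7/4$, we have $\gamma_r>1$ on every face, so $L_r$ lies in the box. Since $L\subseteq a+(2/r)(L_r-a)$, every $u\in L$ satisfies $|u-o|\le50d^{3/2}/r\le q^7$. ∎

From now on, $\gamma$ is the gauge of $L$ about $o$. It is 1-Lipschitz for $|\cdot|$. Also $\|\cdot\|\le|\cdot|$, because $L\subseteq K$.

### C.3 Walking toward a proposal

Run the rule of Lemma 6. For each proposal $z_i$, we walk one *leg* toward it from a point $b_i$ with $\gamma(b_i)\le1-\lambda/2$. The first leg starts at $b_1=o$.

Let $z_i'$ be the last point of $[b_i,z_i]$ in $K$. Advance toward $z_i'$ in steps of length $h$, where $h$ is the value of $h_t$ when the step begins. The last step may be shorter.

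**The test.** At each new point $p$, take observations and accumulate
$$S_k=\sum_{j=1}^k(Y_j-\ell-2h).$$
The point *passes* as soon as $S_k\le-n/h$. It *fails* if this has not happened after $\lceil q/h^2\rceil$ observations.

If $F(p)\ge\ell+3h$, then $e^{-2hS_k}$ is a supermartingale. Ville's inequality gives
$$\mathbb P(p\text{ passes})\le e^{-2n}. \tag{4}$$
If $F(p)\le\ell+h$ and $kh^2\ge2n$, then $S_k>-n/h$ requires the noise to sum to more than $kh/2$. Hence
$$\mathbb P(S_k>-n/h)\le e^{-kh^2/8}. \tag{5}$$
In particular, such a point fails with probability at most $e^{-q/8}$. Until Section C.5, assume that no point with $F\ge\ell+3h$ passes and no point with $F\le\ell+h$ fails.

**Checkpoints.** The start $b_i$ counts as an accepted checkpoint. A point that passes becomes a checkpoint if it equals $z_i'$ or is at least $\lambda$ from the previous checkpoint. We take a fine estimate there, and accept the checkpoint if the estimate is at most $\ell$.

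The leg ends at the first point $p_i$ that fails, is rejected, or equals $z_i'$. The last accepted checkpoint is within $2\lambda$ of $p_i$. By convexity, $F\le\ell+\nu\epsilon$ on the leg up to that checkpoint.

If $p_i$ failed or was rejected, bisect between it and the last accepted checkpoint using fine estimates. In $O(\log q)$ steps this gives a point $y_i$ with $|F(y_i)-\ell|\le2\nu\epsilon$. Otherwise put $y_i=z_i'$. In both cases, set
$$b_{i+1}=o+(1-\lambda)(y_i-o).$$
By (3), $\gamma(y_i)\le1+2\nu$, so $\gamma(b_{i+1})\le1-\lambda/2$. Moreover $\|b_{i+1}-p_i\|\le4\lambda$.

**Total length.** Since $p_i\in[b_i,z_i]$,
$$\|b_{i+1}-z_{i+1}\|\le\|b_i-z_i\|-\|p_i-b_i\|+4\lambda+\|z_{i+1}-z_i\|.$$
Summing, and using Lemma 6 and $R\ge1/q$, gives
$$\sum_i\|p_i-b_i\|\le\|a-z_1\|+C\Lambda R. \tag{6}$$

### C.4 Producing the cuts

Call leg $i$ an *arrival* if it ends with $z_i$ accepted, and *blocked* otherwise. We obtain $g_i$ from Lemma 7 as follows.

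**Blocked leg.** Either $F(y_i)\ge\ell-2\nu\epsilon$ or $y_i\in\partial K$, so $|\gamma(y_i)-1|\le2\nu$. Apply Lemma 7 to $\gamma$ at $y_i$. The required values lie in $[1-2\mu\sqrt d,1+2\mu\sqrt d]$. Section C.1 computes them with error $4\nu\le\alpha\mu/(2\sqrt d)$, using probes from $y_i$ of length at most $10\mu\sqrt d\le q^{-62}$.

**Arrival.** The $|\cdot|$-ball of radius $\lambda/2$ around $b_{i+1}$ lies in $L$, where $0\le F\le5\epsilon$. So $\phi=\lambda F/(20\epsilon)$ is 1-Lipschitz on the concentric ball of radius $\lambda/4$. Apply Lemma 7 to $\phi$ at $b_{i+1}$, using fine estimates.

After the last leg, return whichever of $a,b_1,b_2,\dots$ has the smallest fine estimate.

**Proof of (b).** Let $x^\circ$ minimize $F$ on $K\cap B(z_1,R)$. Suppose, for a contradiction, that all these candidates have $F>F(x^\circ)+35\lambda\epsilon$. Then $x^\circ\in L$. Consider
$$U=(1-2\lambda)x^\circ+\lambda o+\lambda B_0.$$
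This is a ball of radius $\lambda\epsilon\ge\epsilon^2$ centered in $B(z_1,2R)$. On it, $\gamma\le1-\lambda$ and $F\le F(x^\circ)+10\lambda\epsilon$.

For a blocked leg, (2) shows that every $u$ with $\gamma(u)\le1-\lambda/2$ satisfies
$$g_i(u-y_i)\le-\lambda/2+2\nu+\alpha(1+3q^7)<0.$$
Taking $u=b_i$ and using $y_i\in[b_i,z_i]$ gives $g_i(z_i-y_i)\ge0$. Therefore $g_i(u-z_i)<0$ on $U$.

For an arrival and $u\in U$, put $u^+=o+(1-\lambda)(u-o)$. Then $F(u^+)\le F(x^\circ)+15\lambda\epsilon$, so (2) gives
$$(1-\lambda)\,g_i(u-z_i)=g_i(u^+-b_{i+1})\le-\lambda^2+\alpha(1+2q^7)<0.$$
Thus $U$ survives every cut, contradicting Lemma 6. Since $35\lambda+2\nu\le q^{-9}$, part (b) follows.

### C.5 Errors, costs and probabilities

**Proof of (a).** Points played outside the legs and their bisections have $F\le9\epsilon$. The first new point of a leg has $F\le\ell+h$. Any later point follows one that passed with some tolerance $h'$, so it has $F\le\ell+4h'$. The same bounds hold during a subsequent bisection, by convexity.

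Two tests and $O(\log q)$ fine estimates take fewer than $\epsilon^{-3}/q$ rounds. By (A), the tolerances just mentioned are therefore at most $2h_t$ whenever these points are played. Hence $F(x_t)\le5\epsilon+8h_t\le13h_t$.

**Proof of (c).** We exclude the following rounds from the sum.

- *Coarse estimates.* Rounding uses at most $q^2$ probes of length $q^{-6}$. The cuts use $O(H^2d^2q^{57}\log q)\le q^{58}$ probes of length $q^{-62}$. Together these take $O(q^{-3}\epsilon^{-3})$ rounds.
- *Fine estimates.* There are $O(q^{58})$ of them, taking $O(q^{243}\epsilon^{-2})=O(q^{-57}\epsilon^{-3})$ rounds.
- *Tests at points with $F>\ell+h$.* These lie in the last $2\lambda$ of their leg, and take $O(H^2\lambda q\epsilon^{-3})$ rounds.

The total is at most $\epsilon^{-3}/q^2$.

Every remaining round belongs to a test with $F(p)\le\ell+h$. Let $\kappa$ be the length of such a test. By (5), conditionally on the past,
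$$\mathbb P(h^2\kappa>2n+1+s)\le e^{-s/8}\quad\text{for all }s\ge0.$$
Hence $\mathbb E\,e^{\theta h^2\kappa}\le e^{\theta(2n+17)}$ for $0\le\theta\le1/16$. Take $\theta=h/(16\sqrt\epsilon)$ and apply Ville's inequality across the tests. Except with probability $e^{-q}$,
$$\sum h^3\kappa\le(2n+17)\sum h+16q\sqrt\epsilon.$$
The sum $\sum h$ is at most the length in (6) plus $O(H^2\sqrt\epsilon)$. Since $h_t\le h$ during each test, part (c) follows.

**Failure probability.** Until one of our assumptions first fails, the procedure makes at most $\epsilon^{-2}=q^{600}$ estimates, tests and uses of Lemma 7. An inaccurate estimate, an unsuccessful use of Lemma 7, or a wrongly failed test has probability at most $e^{-q/8}$ each time. By (A), their total probability is at most $e^{-n}$.

For wrong passes, apply (4) only to the *first* point of each leg with $F\ge\ell+3h$. If that point fails, the leg ends. These events contribute $O(H^2e^{-2n})$, which completes the proof. ∎

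## D Proof of Proposition 5

If $\Lambda\le\sqrt{\log q}$, apply Proposition 4 once with $F=f$, $z_1=0$ and $R=1$. It remains to achieve the bound $\sqrt{\log q}$.

### D.1 The exact proximal path

Let $P_\tau(u)$ minimize $f(x)+\|x-u\|^2/(2\tau)$ over $x\in K$, and let $f_\tau(u)$ be the minimum value. The map $P_\tau$ is firmly nonexpansive (Moreau, 1965):
$$\|P_\tau u-P_\tau v\|^2+\|(u-P_\tau u)-(v-P_\tau v)\|^2\le\|u-v\|^2. \tag{7}$$
Let $x_*$ minimize $f$. For $w\in K$ and $w^+=P_\tau(w)$, the optimality condition gives
$$f(w)-f(w^+)\ge\frac{\|w^+-w\|^2}{\tau},\qquad 2\tau\,(f(w^+)-f_*)\le\|w-x_*\|^2-\|w^+-x_*\|^2. \tag{8}$$

Put $J=\lceil\log_2q\rceil+2$, $m=(dJ)^{16}$ and $R_0=m^{-9/8}$. By (A), $q\ge m^2$. Starting from $a$, consider $J$ blocks of $m$ proximal steps, where block $j=0,\dots,J-1$ uses $\tau_j=2^{j+2}/(m\epsilon)$.

Let $\Delta_j$ be the optimality gap after $j$ blocks. The gaps decrease, and summing the second inequality of (8) gives $\sum_jm\tau_j\Delta_{j+1}\le2$. Together with $\Delta_0\le\epsilon$, this shows that
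$$\Delta_j\le2^{-j}\epsilon,\qquad A_j:=m\tau_j\Delta_j\le4,\qquad\sum_jA_j\le8.$$

Let $s_1,\dots,s_m$ be the displacement vectors in block $j$. By (8), $\sum_i\|s_i\|^2\le A_j/m$. Two applications of Cauchy–Schwarz bound the length of the whole path by
$$\sum_j\sqrt{A_j}\le\sqrt{8J}. \tag{9}$$

By (7), $\|s_i\|^2+\|s_i-s_{i-1}\|^2\le\|s_{i-1}\|^2$. Monotonicity and summation by parts then give
$$\|s_i\|\le\frac2{\sqrt{mi}},\qquad\sum_{i=2}^m(i-1)\|s_i-s_{i-1}\|^2\le\frac4m.$$
If $k$ indices have $\|s_i-s_{i-1}\|>R_0/4$, then $k^2R_0^2/32\le4/m$. So each block has at most $12m^{5/8}$ such indices.

### D.2 Tracking the path

Let $u$ be our current approximation to the exact iterate $w$, and let $u^-$ be the previous approximation. To take a step, we call Proposition 4 from the starting point $u$, with
$$F(x)=\tfrac12f(x)+\frac{\|x-u\|^2}{4\tau_j}.$$
This function is 1-Lipschitz on $K$, and its noisy values can be computed from those of $f$. Also $F-(\epsilon/q)\|\cdot\|^2$ is convex. Thus, on any closed convex subset of $K$, a point with value error $\epsilon q^{-9}$ is within $q^{-4}$ of the minimizer on that subset.

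A step makes at most two calls.

1. Unless this is the first step of a block, let $z$ be the projection of $2u-u^-$ onto $K$. Call Proposition 4 with the ball $B(z,R_0)$. Accept the output if it lies in $B(z,R_0/2)$.
2. If nothing was accepted, call Proposition 4 with $B(u,3/\sqrt{mi})$, where $i$ is the index within the block. Accept its output.

We show by induction that each accepted point $u^+$ has $F(u^+)\le\min_KF+\epsilon q^{-9}$. Such a point is within $q^{-4}$ of $P_{\tau_j}(u)$. By nonexpansiveness, all approximations then stay within $mJq^{-4}\le q^{-3}$ of the exact path.

A point accepted in the first call is within $q^{-4}$ of the minimizer on $K\cap B(z,R_0)$. That minimizer is therefore interior to $B(z,R_0)$, so it minimizes $F$ on $K$. The ball in the second call contains $P_{\tau_j}(u)$, because $\|P_{\tau_j}(u)-u\|\le\|s_i\|+2q^{-3}$. This proves the claim in both cases.

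The function $f_{\tau_j}$ is $(2/\tau_j)$-Lipschitz on $K$ and is at most $f$ there. Hence
$$f(u^+)\le f_{\tau_j}(u)+2\epsilon q^{-9}\le f(w)+\epsilon q^{-2}.$$
So every approximation is $2\epsilon$-optimal for $f$. This verifies the starting condition $F(u)\le\min_KF+\epsilon$ for the next step. The last approximation has gap at most $\Delta_{J-1}+\epsilon q^{-2}\le\epsilon/q$. By Proposition 4(a), every played point satisfies
$$f(x_t)\le2F(x_t)\le f(u)+26h_t\le f_*+28h_t.$$

It remains to add up the costs. If $\|s_i-s_{i-1}\|\le R_0/4$, then $P_{\tau_j}(u)$ is within $R_0/4+4q^{-3}$ of $z$, so the first call is accepted. Each block therefore makes at most $13m^{5/8}$ second calls, and its radii sum to at most
$$mR_0+6\sqrt{13m^{-3/8}}=O(m^{-1/8}).$$
The terms $\Lambda R$ in Proposition 4(c) thus sum to $O(J\Lambda m^{-1/8})=O(1)$. The distances $\|u-z\|\le\|u-u^-\|$ sum to $O(\sqrt J)$ by (9).

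Finally, there are at most $2mJ\le\min\{q,H^{17}\}$ calls. This gives the stated bounds on the excluded rounds and the failure probability. ∎

## E Proof of Theorem 1

We use one published guarantee for the burn-in. With probability $1-\delta/2$, an $\epsilon$-optimal point can be found from
$$\epsilon^{-2}\,\mathrm{poly}\big(d,\log(1/\epsilon),\log(1/\delta)\big)$$
unrestricted plays. This follows from Agarwal et al. (2013) and the amplification in Lattimore (2024, Proposition 1.6).

Let $T_0$ be a sufficiently large universal power of $d\log(1/\delta)$, rounded up, and let $T_{k+1}=\lceil T_k^{1.001}\rceil$. For a universal $C_1$ chosen below, set
$$n_k=21\log\frac{d\log T_k}\delta,\qquad\Gamma_k=\frac{C_1n_k\sqrt{\min\{d\log\log T_k,\log T_k\}}}{\log T_k},\qquad\epsilon_k=\Big(\frac{\Gamma_k}{T_{k+1}}\Big)^{1/3}.$$
Epoch $k$ uses $h_t=(\Gamma_k/\min\{t,T_{k+1}\})^{1/3}$ for $t>T_k$, and $q_k=\epsilon_k^{-1/300}$.

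The choice of $T_0$ ensures $T_k^{-0.00001}\le\Gamma_k\le T_k^{0.00001}$. It follows that
$$q_k\ge T_k^{1/900},\qquad\frac{\epsilon_k^{-3}}{q_k}\le2T_k^{0.9999}\le T_k,\qquad\Big(\frac{\epsilon_k}{\epsilon_{k+1}}\Big)^3\le4T_{k+1}^{0.001}\le q_k^3.$$
So (A) holds in every epoch, and $\epsilon_k/q_k\le\epsilon_{k+1}$. Since $\epsilon_0^{-2}\le T_0^{0.7}$, the burn-in finds an $\epsilon_0$-optimal point within $T_0$ rounds.

In epoch $k$, apply Proposition 5 to the current $\epsilon_k$-optimal point. On its success event, at most $T_k$ rounds are excluded. The other rounds satisfy
$$\sum_th_t^3\le Cn_k\min\{\Lambda,\sqrt{\log q_k}\}\le C'\,\Gamma_k\log (T_k)/C_1,$$
where we used $\Lambda^2\le2d\log\log T_k$ when $d\le\log T_k$.

If the procedure were still running at time $T_{k+1}$, monotonicity of $h_t$ would make this sum at least
$$\sum_{2T_k<t\le T_{k+1}}\frac{\Gamma_k}t\ge\frac{\Gamma_k\log T_k}{2000}.$$
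This is impossible for $C_1>2000C'$. The procedure therefore finishes within the epoch and returns an $\epsilon_{k+1}$-optimal point, which we play until the epoch ends.

Every play in the epoch has gap at most $28h_t$. Since $\log t$ and $\log T_k$ are comparable, this is the claimed bound.

Epoch $k$ fails with probability at most $C(d\log T_k)^{19}e^{-n_k}\le\delta/\log T_k$. These probabilities sum to at most $1001\,\delta/\log T_0\le\delta/2$. ∎

## F Proof of Theorem 2

Put $T'=T^8$ and $V=\sum_{T<t\le T'}\rho_t^3$. We first prove a general bound and then choose its parameters.

**Lemma 9.** *Let $1\le m\le d/2$ be an integer, let $a=1/\sqrt m$, and let $0<\eta\le a/6$. Put $p=(1-(a-3\eta)^2)^{(d-m)/2}$. If*
$$p\le\min\Big\{\frac\eta{50W},\frac1m\Big\},\qquad(\eta/2)^m\ge\frac1T,\qquad\eta>4\rho_T,$$
*then $V\ge m\eta\log(1/\delta)/200$.*

*Proof.* If $\rho_{T'}>T^{-2}$, then $V\ge T^2/2$. This suffices, because $m\le\log T$ and $\log(1/\delta)\le T$. So assume $\rho_{T'}\le T^{-2}$.

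**Hidden directions.** Let $v_1,\dots,v_m$ be a uniformly random orthonormal family, and define
$$f(x)=\max_{i\le m}\ s_i\,(a-\langle v_i,x\rangle),\qquad s_i=\frac{(\eta/2)^{i-1}}T.$$
Then $|f|\le2/T$, and $f_*\le f(a\sum_iv_i)=0$.

Let $\tau_0=T$. For $i\ge1$, let $\tau_i$ be the first $t>T$ at which $\langle v_j,x_t\rangle\ge a-\eta$ for all $j\le i$. Since $s_m\eta>T^{-2}$, the event in (1) implies $\tau_m\le T'$.

Fix the directions for now. Let $\mathbb Q$ be the law of the interaction in which the first $T$ observations are pure noise and later observations have mean $f(x_t)$. By Pinsker's inequality, $\mathbb Q$ is within $T^{-1/2}$ in total variation of the law under $f$. Hence $\mathbb Q(\tau_m\le T')\ge1/2$.

**Adding a wall.** Fix $i$ and $\beta\in[a-3\eta,a-2\eta]$. Define
$$w(x)=\langle v_i,x\rangle-\beta,\qquad f'=f+\tfrac12\max\{w,0\}.$$
The function $f'$ is convex and 1-Lipschitz. Its value at $\beta v_i+a\sum_{j\ne i}v_j\in K$ is $s_i(a-\beta)$. So whenever $w(x)\ge0$,
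$$f'(x)-f'_*\ge(\tfrac12-s_i)\,w(x)\ge w(x)/4.$$
Let $\sigma$ be the first $t$ with $w(x_t)>4\rho_t$. Under $f'$, the event $\{\sigma\le T'\}$ has probability at most $\delta$. On the other hand, $\eta>4\rho_T$ implies $\sigma\le\tau_i$, so under $\mathbb Q$ the event has probability at least $1/2$.

This event is determined before the observation at time $\sigma$ is made. By data processing, the relative entropy of the stopped interaction under $\mathbb Q$ with respect to that under $f'$ is at least
$$\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
By the chain rule, it equals half the expected sum of squared differences of the means. These differences are $f'(x_t)$ for $t\le T$ and $\frac12\max\{w(x_t),0\}$ afterwards. Therefore
$$\tfrac14\log(1/\delta)\le\frac4T+\frac14\,\mathbb E_{\mathbb Q}\sum_{t<\tau_i,\ t\le T'}w(x_t)^2\,\mathbf 1\{0<w(x_t)\le4\rho_t\}.$$

Neither $\mathbb Q$ nor $\tau_i$ depends on $\beta$. Integrate over $\beta$, using $\int_0^{4\rho}w^2\,dw=64\rho^3/3$ and $4/T\le\frac18\log(1/\delta)$. This gives
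$$\frac{\eta\log(1/\delta)}{50}\le\mathbb E_{\mathbb Q}\sum_{t<\tau_i,\ t\le T'}\rho_t^3\,\mathbf 1\{\langle v_i,x_t\rangle>a-3\eta\}. \tag{10}$$

**The directions are explored one at a time.** If $T<t<\tau_{i-1}$, some term of $f(x_t)$ with index below $i$ exceeds $s_{i-1}\eta=2s_i$. It dominates every term with index at least $i$. Thus, under $\mathbb Q$, the plays up to and including time $\tau_{i-1}$ depend only on $v_1,\dots,v_{i-1}$, the noise and the algorithm's randomness.

Given these, $v_i$ is uniform on the unit sphere of a subspace of dimension $k\ge d-m+1$. On such a sphere, a cap at height $u\in[0,1]$ has measure at most $(1-u^2)^{(k-1)/2}$. After averaging over the directions, the rounds $t\le\tau_{i-1}$ therefore contribute at most $p(W+V)$ to (10).

The intervals $(\tau_{i-1},\tau_i)$ are disjoint and lie after time $T$. Summing (10) over $i$ gives
$$\frac{m\eta\log(1/\delta)}{50}\le mp(W+V)+V\le\frac{m\eta}{50}+2V.$$
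Since $\log(1/\delta)\ge2$, the lemma follows. ∎

We now prove the theorem. Monotonicity gives $\rho_T\le(W/T)^{1/3}\le T^{-3/10}$.

First take $m=1$ and $\eta=\frac16(300W)^{-2/(d-3)}$. Then
$$p\le(6\eta)^{(d-1)/2}=\frac{\eta}{50W}.$$
Also $\eta\ge cT^{-1/5}$, so the other hypotheses hold for large $T$. Lemma 9 gives the first term of the maximum.

If $m_*\ge1$, take $m=m_*$ and $\eta=1/(6\sqrt m)$. Then
$$p\le e^{-d/(16m)}\le\frac1{300dW}\le\min\Big\{\frac\eta{50W},\frac1m\Big\}.$$
For large $T$, we also have $m\log(12\sqrt m)\le\log T$ and $\eta>4\rho_T$. Lemma 9 gives the second term. ∎

## G Proof of Corollary 3

Part (a) follows from Theorem 1, because $\delta\le1/(4d)$ implies $\log(d\log(t)/\delta)\le C\log(1/\delta)\log\log t$.

For (b), suppose such an envelope exists. We may assume $\rho_t\le2$. Write $\omega=\log\log T$ and $D=\min\{d,\log T\}$. Summing the assumed bound gives
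$$\sum_{t\le T}\rho_t^3\le8b+C\sqrt d\,b\,\omega\le b^3,\qquad\sum_{T<t\le T^8}\rho_t^3\le C\sqrt D\log(1/\delta)\,\omega^{-3C_A}. \tag{11}$$
For large $C_A$, Theorem 2 applies with $W=b^3$. Since $\log(300dW)=O(A\log(d\omega))$, the minimum in the definition of $m_*$ is at least $cD/(A\omega)$.

If $m_*\ge1$, then $\sqrt{m_*}\ge c\sqrt{D/(A\omega)}$. If $m_*=0$, then $d=O(A\omega)$, and so $W^{-2/(d-3)}\ge W^{-2}\ge\sqrt D\,\omega^{-O(A)}$.

In both cases, Theorem 2 bounds the second sum in (11) from below by $\sqrt D\log(1/\delta)\,\omega^{-O(A)}$. This contradicts (11) once $C_A$ is large enough. ∎
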